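# Locating Objects in the Plane with Respect to Demand Regions: DC Decompositions of Set-to-Set Distances

Claude

*Autonomous unpublished manuscript*

We study the placement of an object in the plane by an invertible affine map, such as a rotation and a translation, when the users are regions instead of points. The regions are finite unions of compact convex sets, their closed complements and their boundaries. The object is of the same type and may also contain convex arcs. For closest-point distances, measured by gauges and raised to any power $p\ge1$, we prove that the semi-obnoxious location objective is a difference of convex (DC) functions on every compact convex set that parametrizes the placements through a DC mapping. The Lipschitz constants of the convex parts depend on the sets only through their size and their number of pieces. A decomposition is obtained as a limit of convex envelopes, not in closed form. Two examples delimit the result. For $p=1$ it fails for a segment and a convex body in $\mathbb R^3$. For every $p\in[1,2)$ it fails in the plane for a convex region and an object of positive reach.

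*Key words:* DC optimization; location of objects; demand regions; distance between convex sets
*MSC2020 subject classification:* Primary: 90B85; secondary: 90C26, 26B25, 52A10

## 1. Introduction.

Many location problems involve sets on both sides. A pipeline, a runway or a machine part has a shape and an orientation, and so do the towns, protected areas or obstacles that attract or repel it. The interaction is then naturally measured by the distance between two sets. The resulting objectives are multimodal, and DC optimization applies only if they are differences of convex functions. The results known to us cover the cases in which one of the two sets is a point or the object does not rotate.

In Blanquero et al. [5], an object is rotated and translated with respect to finitely many demand *points*. The objective is a difference of two gauges of the $p$th powers of the Euclidean distances. For $p\ge1$, explicit DC decompositions are given when the object is a convex set, its complement, its boundary, a circular arc of at least 180 degrees, or a finite union of these.

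In Pokorný and Zajíček [13, 14], the question for demand points and $p=1$ is settled: the closed planar sets with a DC Euclidean distance function are characterized. They include graphs of DC functions and sets of positive reach.

In Brimberg and Wesolowsky [6], Nickel et al. [12], and An et al. [1], the users are convex sets but the facility is a point, so each distance is convex. In Carrizosa et al. [7], convex objects are placed by translations and dilations, under which the distance between two convex sets is still convex.

Here both the users and the facility are sets, and the facility may rotate. Each distance is now an infimum of a continuum of DC functions, an operation that does not preserve the DC property. For polygons one can work edge by edge, but the constants so obtained grow with the number of edges, and nothing follows for general convex sets.

Our main result, Theorem 4.1, extends the DC theorem of [5] in three ways.

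- Demand points become finite unions of compact convex sets, their closed complements and their boundaries.
- The Euclidean norm becomes any gauge with compact unit ball, and rigid motions become invertible affine maps.
- The convex parts have Lipschitz constants that do not depend on the shapes of the pieces. For two convex polygons of bounded size, they do not depend on the numbers of vertices.

Unlike those in [5], our decompositions are not closed formulas, and we make no claim about their computational cost. Our class of objects is smaller than that of [14]. Some such restriction is unavoidable, since an object of positive reach can fail against a convex region for all $p\in[1,2)$ (Example 6.2). The dimension matters too: in $\mathbb R^3$, the distance between a moving segment and a convex body need not be DC (Example 6.1).

Section 2 collects the tools on DC functions, and §3 introduces the distance between two sets. The location model and the main theorem appear in §4. The different shapes are treated in §5, and the two examples in §6.

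## 2. DC functions: auxiliary results.

For an open set $\Omega\subset\mathbb R^N$, write $f\in DC(\Omega,K)$ if $f=f^+-f^-$, with $f^\pm$ locally convex and locally $K$-Lipschitz on $\Omega$. If $\Omega$ is bounded, every $C^2$ function with bounded first and second derivatives belongs to such a class. We denote the closed Euclidean unit ball by $\mathbb B$, and put $r_+=\max\{r,0\}$.

The first result is the composition theorem of Hartman [10], in the quantitative form used in [4, 5].

**Proposition 2.1.** *Let $f\in DC(\Omega,K)$, and let $\Theta\colon\Omega'\to\Omega$ have components $\Theta_j\in DC(\Omega',K)$. Then $f\circ\Theta\in DC(\Omega',K')$, where $K'$ depends only on $K$ and $N$.*

*Proof.* Locally, $f^\pm$ is a supremum of affine functions with slopes of norm at most $K$. Hence $f^\pm\circ\Theta+K\sum_j(\Theta_j^++\Theta_j^-)$ is locally a supremum of convex functions. These two functions give the decomposition. □

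In particular, finite sums, maxima and minima preserve these classes, with controlled constants.

We say that $g$ *touches $f$ from above* at $t_0$ if $g\ge f$ near $t_0$ and $g(t_0)=f(t_0)$.

**Proposition 2.2.** *Let $\Omega$ be bounded, let $f$ be locally $K$-Lipschitz on $\Omega$, and let $g_1,\dots,g_l\in DC(\Omega,K)$. Suppose that, at every point, $f$ is touched from above by some $g_i$ or by a $C^2$ function with Hessian at most $KI$. Then $f\in DC(\Omega,K')$, where $K'$ depends only on $K$, $l$ and $\Omega$.*

*Proof.* Put $\phi=\sum_i g_i^++\frac K2\|t\|^2$. The continuous function $\phi-f$ is touched from below, at every point, by a function that is convex near that point. It is therefore locally convex, and $f=\phi-(\phi-f)$. □

We also need to replace a monotone vector field by a convex function. The next lemma serves only as a tool, and we claim no novelty for it. Its proof combines Aleksandrov's estimate of the gradient image (see Gutiérrez [8]) with a translation argument for envelopes in the style of Bedford and Taylor [3]. We write $\operatorname{sym}DT$ for the symmetric part of the Jacobian of $T$.

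**Lemma 2.1.** *Let $M$ be a smooth field of symmetric matrices and $T$ a smooth vector field on $\mathbb R^N$, both supported in $\rho\mathbb B$. Suppose that, for some $\kappa>0$,*
$$0\le M\le \operatorname{sym}DT+\kappa I .$$
*Then there is a convex function $\phi$ with $D^2\phi\ge M$ that is $6N\kappa\rho$-Lipschitz on $\rho\mathbb B$.*

*Proof.* By scaling, assume $\rho=\kappa=1$. Let $\beta(z)=\|z\|^2/2$, and let $\mathcal F$ be the class of continuous functions $\psi\le\beta$ with $D^2\psi\ge M$ as distributions. The latter condition means that, on every line with direction $h$, the difference between $\psi$ and a second primitive of $\langle Mh,h\rangle$ is convex. It is thus local and preserved by finite-valued suprema.

For all large $\lambda$, the function $\psi_\lambda=\lambda\sqrt{1+\|z\|^2}-\lambda^2$ lies in $\mathcal F$ and satisfies $D^2\psi_\lambda\ge M+I$ on $\mathbb B$. Hence $\phi=\sup\mathcal F$ belongs to $\mathcal F$, is convex, and grows superlinearly.

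We first show that $\nabla\phi$ is locally Lipschitz. Choose $c$ such that $\frac12(M(z+h)+M(z-h))\ge M(z)-c\|h\|^2I$ for all $z,h$. For $\varepsilon=c\|h\|^2\le1$, put
$$\phi_h(z)=\tfrac12\big(\phi(z+h)+\phi(z-h)\big)-\tfrac12\|h\|^2\le\beta(z).$$
The function $(1-\varepsilon)\phi_h+\varepsilon\psi_\lambda$ is convex, and on $\mathbb B$ its Hessian is at least $(1-\varepsilon)(M-\varepsilon I)+\varepsilon(M+I)\ge M$. It therefore belongs to $\mathcal F$, which gives $\phi_h-\phi\le c\|h\|^2(\beta-\psi_\lambda)$. So the second differences of the convex function $\phi$ are locally $O(\|h\|^2)$, as required.

Let $H=D^2\phi$, defined almost everywhere, and let $Z=\{\phi=\beta\}$. Off $Z$, the positive semidefinite matrix $H-M$ is singular. Otherwise $H-M\ge2\varepsilon I$ at some $z_0\notin Z$, with $\varepsilon>0$. Let $P$ be the second-order Taylor polynomial of $\phi$ at $z_0$, minus $\frac\varepsilon2\|z-z_0\|^2$. On a small closed ball around $z_0$ we have $D^2P\ge M$ and $P<\beta$, and on its boundary $P<\phi$. Replacing $\phi$ in this ball by $\max\{\phi,P+\varepsilon'\}$, with $\varepsilon'>0$ small, contradicts maximality.

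It follows that, almost everywhere off $Z$,
$$\det H\le\operatorname{tr}\big((\operatorname{cof}H)M\big).$$
Indeed, this is clear if $H$ is singular, and otherwise $H^{-1/2}MH^{-1/2}$ is positive semidefinite and has the eigenvalue $1$. The rows of the cofactor matrix $\operatorname{cof}H$ are divergence free as distributions, so $\int\operatorname{tr}((\operatorname{cof}H)DT)=0$. Since $\operatorname{cof}H\ge0$, we obtain
$$\int_{\mathbb R^N\setminus Z}\det H\le\int_{\mathbb B}\operatorname{tr}\operatorname{cof}H. \tag{1}$$

Let $\ell=\max_{\mathbb B}\|\nabla\phi\|$, attained at $z_1$. We may assume $\ell\ge4N$. For $s=\ell/N$, the map $z\mapsto\nabla\phi(z)+sz$ is injective and sends $\mathbb B$ into $(\ell+s)\mathbb B$. Moreover, $\det(H+sI)\ge s\operatorname{tr}\operatorname{cof}H$. By the area formula, the right side of (1) is at most $eN\ell^{N-1}\operatorname{vol}\mathbb B$.

Comparing the tangent plane of $\phi$ at $z_1$ with $\beta$ at the point $\nabla\phi(z_1)$ gives $\phi(z_1)\le\ell-\ell^2/2$. If $z\in Z$, then $\nabla\phi(z)=z$, and the tangent plane at $z$ gives $\phi(z_1)\ge-\|z\|-\|z\|^2/2$. Thus $\|\nabla\phi(z)\|=\|z\|\ge\ell-2$ on $Z$. As $\nabla\phi$ is onto, the left side of (1) is at least $(\ell-2)^N\operatorname{vol}\mathbb B\ge\frac12\ell^N\operatorname{vol}\mathbb B$. Hence $\ell\le2eN<6N$. □

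**Proposition 2.3.** *Let $\Omega'$ and $\Omega$ be bounded open sets with $\overline{\Omega'}\subset\Omega$. Let $T\colon\Omega\to\mathbb R^N$ be locally Lipschitz, with $\|T\|\le K$ and $M:=\operatorname{sym}DT+KI\ge0$ almost everywhere. Let $f$ be continuous, with $D^2f\ge-M$ on $\Omega$ as distributions. Then there is a convex $cK$-Lipschitz function $\phi$, on a ball containing $\Omega$, such that $f+\phi$ is locally convex on $\Omega'$. The ball and the constant $c$ depend only on $\Omega$ and $\Omega'$.*

*Proof.* Take $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $\Omega'$. Then
$$0\le\chi M\le\operatorname{sym}D(\chi T)+K(1+\max\|\nabla\chi\|)I .$$
Mollify these inequalities and apply Lemma 2.1 on a fixed ball. After normalizing additive constants, the Arzelà–Ascoli theorem yields a convex $cK$-Lipschitz limit $\phi$ with $D^2\phi\ge\chi M$. □

## 3. Distance between two sets.

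A *placement* is a pair $t=(L,u)$, where $L$ is an invertible $2\times2$ matrix and $u\in\mathbb R^2$. We regard it as a point of the Euclidean space $\mathbb R^6$.

Let $\gamma$ be the gauge of a compact convex set $C\subset\mathbb R^2$ with $0\in\operatorname{int}C$. For nonempty sets $A,S\subset\mathbb R^2$, define
$$\delta_{A,S}(t)=\inf\{\gamma(Ls+u-a)\colon s\in S,\ a\in A\}.$$

Given a nonempty compact convex set $X$, let $X^e=\mathbb R^2\setminus\operatorname{int}X$ be its closed complement. A *convex arc* is a nonempty compact connected subset of the boundary $\operatorname{bd}X$, possibly all of it. We use two families of sets.

- An *elementary region* is a set $X$, $X^e$ or $\operatorname{bd}X$.
- An *elementary object* is a set $X$, $X^e$ or a convex arc in $\operatorname{bd}X$.

For these sets the infimum is attained, so that for $r\ge0$,
$$\delta_{A,S}(t)\le r\iff (LS+u)\cap(A+rC)\neq\emptyset. \tag{2}$$

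For $R>1$, the data have *size at most $R$* if the generating sets $X$ lie in $R\mathbb B$ and $R^{-1}\mathbb B\subset C\subset R\mathbb B$. Using the operator norm for matrices, put
$$\mathcal P_R=\{(L,u)\colon \|L\|<R,\ \|L^{-1}\|<R,\ \|u\|<R\}.$$
Through §5, $O(1)$ denotes a quantity bounded in terms of $R$ alone. A function is *uniformly DC* if it lies in $DC(\mathcal P_R,K)$ with $K=O(1)$.

On $\mathcal P_R$ the distance is $O(1)$ and is attained at some $s$ with $\|s\|=O(1)$. Hence $\delta_{A,S}$ is $O(1)$-Lipschitz there. The following stronger property is proved in §5.

**Theorem 3.1.** *If $A$ is an elementary region, $S$ is an elementary object, and the data have size at most $R$, then $\delta_{A,S}$ is uniformly DC.*

## 4. The location model.

Let $A_1,\dots,A_n$ be regions that attract the object $S$, and let $A_{n+1},\dots,A_{n+m}$ be regions that repel it. Each region may have its own gauge $\gamma_i$. The decision variable $z$ ranges over a compact convex set $\Gamma\subset\mathbb R^k$ and determines a placement $\Theta(z)$. With $d_i(z)=\delta_{A_i,S}(\Theta(z))$, the problem is
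$$\min_{z\in\Gamma}F(z):=h^+\big(d_1^p(z),\dots,d_n^p(z)\big)-h^-\big(d_{n+1}^p(z),\dots,d_{n+m}^p(z)\big). \tag{3}$$
Here $h^\pm$ are finite convex functions, such as the gauges defining the minisum, minimax and cent-dian criteria. The model of [5] is the case of singletons $A_i$, Euclidean distances and rigid motions.

**Theorem 4.1.** *Let $S$ be a finite union of elementary objects and each $A_i$ a finite union of elementary regions. Let the gauges $\gamma_i$ have compact unit balls, and let $p\ge1$. Let $\Theta$ be a DC mapping on an open convex neighborhood of $\Gamma$ whose values are placements. Then*
$$F=F^+-F^-\quad\text{on }\Gamma,$$
*with $F^\pm$ convex and $K$-Lipschitz. For fixed $\Gamma$, $\Theta$, $p$ and $h^\pm$, the constant $K$ depends only on a bound for the size of the data and on the number of elementary pieces.*

*Proof.* Choose a bounded open convex neighborhood of $\Gamma$ whose closure lies in the domain of $\Theta$. On it, the convex parts of $\Theta$ are Lipschitz, and $\Theta$ takes values in some $\mathcal P_R$. Enlarge $R$ so that it also bounds the size of the data.

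Each $\delta_{A_i,S}$ is the minimum of the distances between pairs of elementary pieces, to which Theorem 3.1 applies. The functions $r\mapsto(r_+)^p$ and $h^\pm$ are convex and Lipschitz on bounded sets. Repeated use of Proposition 2.1 gives the result, since a locally convex function on a convex set is convex. □

**Remark 4.1.** If the regions are bounded, the DC property also holds when pieces of $S$ are generated by unbounded closed convex sets $X\ne\mathbb R^2$, such as lines and half-planes. Indeed, intersecting $X$ with a sufficiently large disk does not change the distances on $\Gamma$.

A decomposition can now be recovered from the values of $F$ alone, by a recurrent procedure of the kind given by Zalgaller [17]. Let $\operatorname{co}g$ denote the largest convex minorant of $g$ on $\Gamma$.

**Proposition 4.1.** *Under the assumptions of Theorem 4.1, the functions*
$$g_0=0,\qquad g_{j+1}=\operatorname{co}\big(\operatorname{co}(g_j+F)-F\big)$$
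*decrease pointwise to a function $g$ with $-K\operatorname{diam}\Gamma\le g\le0$. Both $g$ and $F+g$ are convex.*

*Proof.* Normalize $F^\pm$ so that $\max_\Gamma F^-=0$. If $F^-\le g_j$, then $F^+\le\operatorname{co}(g_j+F)$, and so $F^-\le g_{j+1}$. By induction, all $g_j$ are bounded below by $F^-$. Moreover,
$$g_{j+1}+F\le\operatorname{co}(g_j+F)\le g_j+F .$$
Thus the sequence decreases, and both $g$ and $F+g$ are limits of convex functions. □

## 5. Obtaining a DC decomposition for $\delta_{A,S}$.

### 5.1. Two convex sets.

This is the central case. We show that the concave part of the distance is governed by the motion of the closest point along the boundary of the object. In the plane that boundary is a curve, so this motion can be integrated into a vector field that is monotone up to a bounded error.

**Proposition 5.1.** *If $A$ and $S$ are compact and convex, and the data have size at most $R$, then $\delta=\delta_{A,S}$ is uniformly DC.*

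*Proof.* Put $B=-S$, and let $\sigma_X$ denote the support function of $X$. By (2), $\delta(t)$ is the least $r\ge0$ such that $u\in A+rC+LB$. Equivalently, it is the least $r\ge0$ such that
$$\Phi(w,t,r):=\langle w,u\rangle-\sigma_A(w)-r\sigma_C(w)-\sigma_B(L^\top w)\le0\quad\text{for all }w .$$

We shall find a convex $O(1)$-Lipschitz function $\phi$, on a fixed ball, such that $\delta+\phi$ is locally convex on $\mathcal P_R$. This property passes to uniform limits. By approximation (Schneider [15, §3.4]), we may therefore assume that $A$, $B$ and $C$ have smooth boundaries of positive curvature, and that the data have size at most $2R$.

We work on $\mathcal P_{2R}$. A dot denotes the derivative in a fixed unit direction $\dot t=(\dot L,\dot u)$. For $w\ne0$, consider the support points
$$a=\nabla\sigma_A(w),\qquad c=\nabla\sigma_C(w),\qquad b=\nabla\sigma_B(L^\top w).$$
If $w$ depends differentiably on $t$, the homogeneity and the convexity of support functions give, respectively,
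$$\langle w,\dot a\rangle=\langle w,\dot c\rangle=\langle w,L\dot b\rangle=0, \tag{4}$$
$$\langle\dot w,\dot a\rangle\ge0,\qquad\langle\dot w,\dot c\rangle\ge0,\qquad\langle\dot w,L\dot b\rangle+\langle w,\dot L\dot b\rangle\ge0. \tag{5}$$

*Step 1: a lower bound for the Hessian.* Where $\delta>0$, the point $u$ lies on the boundary of $A+\delta C+LB$. Let $w$ be the outer normal there, normalized by $\sigma_C(w)=1$. Then
$$u=a+\delta c+Lb .$$
The derivative of the right side with respect to the normalized vector $w$ is nonzero and orthogonal to $w$. Its derivative with respect to $\delta$ is $c$, and $\langle w,c\rangle=1$. By the implicit function theorem, $w$ and $\delta$ are smooth functions of $t$ on $\{\delta>0\}$. Differentiating, we get
$$\dot u-\dot Lb=\dot a+\delta\dot c+\dot\delta c+L\dot b. \tag{6}$$
By (4), $\dot\delta=\langle w,\dot u-\dot Lb\rangle$. The normalization gives $\langle\dot w,c\rangle=0$. Hence (5) and (6) yield
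$$\ddot\delta=\langle\dot w,\dot u-\dot Lb\rangle-\langle w,\dot L\dot b\rangle\ \ge\ \langle\dot w,L\dot b\rangle-\langle w,\dot L\dot b\rangle\ \ge\ -2\langle w,\dot L\dot b\rangle. \tag{7}$$
From now on we denote this normal by $\hat w$.

*Step 2: four vector fields.* Parametrize one side of the square $[-1,1]^2$ as $v(x)=e+xe'$, $x\in[-1,1]$, with $e,e'$ orthonormal. For every $t\in\mathcal P_{2R}$, including those with $\delta(t)=0$, let
$$\mu(t)=\max_{-1\le x\le1}\Phi\big(L^{-\top}v(x),t,\delta(t)\big).$$
The function being maximized is strongly concave in $x$, because $x\mapsto\sigma_B(v(x))$ has positive second derivative. Its $x$-derivative is locally Lipschitz in $t$. Hence the maximizer $x(t)$ is unique and locally Lipschitz. Also, $\mu$ is $O(1)$ and locally $O(1)$-Lipschitz, being a maximum of functions with these properties.

In this step, $a,b,c$ correspond to $w=L^{-\top}v(x(t))$. Thus $b=\tilde b(x(t))$, where $\tilde b(x)=\nabla\sigma_B(v(x))$. Define
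$$Z(x)=\int_0^x v(y)\,\tilde b'(y)^\top dy,\qquad T(t)=\big(L^{-\top}Z(x(t)),\,0\big)\in\mathbb R^6 .$$
The integral of $\|\tilde b'\|$ is at most the perimeter of $B$. Therefore $Z$ and $T$ are $O(1)$. The field $T$ is locally Lipschitz, and almost everywhere
$$\langle\dot T,\dot t\rangle=\langle w,\dot L\dot b\rangle+O(1), \tag{8}$$
where the error comes from differentiating $L^{-\top}$.

We claim that, wherever $x$, $\mu$ and $\delta$ are differentiable,
$$\langle w,\dot L\dot b\rangle\ge-O(1). \tag{9}$$
If $x(t)=\pm1$, then $x$ has an extremum at $t$, so $\dot x=0$ and $\dot b=0$.

Suppose that $|x(t)|<1$, and put $g=u-a-\delta c-Lb$. Near $t$, optimality gives $\langle e',L^{-1}g\rangle=0$, and homogeneity gives $\langle v(x),L^{-1}g\rangle=\mu$. Hence $g=\mu Le$. Differentiating this identity, we obtain
$$(\dot a+\delta\dot c)+L\dot b=\dot u-\dot\delta c-\dot Lb-\dot\mu Le-\mu\dot Le=O(1).$$
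By (4), both summands on the left are orthogonal to $w$. *Since we are in the plane*, they equal $P\nu$ and $Q\nu$ for a single unit vector $\nu$, and $P+Q=O(1)$. There are two cases.

- If $PQ\ge0$, then $|Q|\le|P+Q|$. So $\dot b=O(1)$, and (9) holds.
- If $PQ<0$, the first two inequalities in (5) give $P\langle\dot w,\nu\rangle\ge0$. So $\langle\dot w,L\dot b\rangle=Q\langle\dot w,\nu\rangle\le0$, and the third inequality gives $\langle w,\dot L\dot b\rangle\ge0$.

This proves (9). The four sides of the square thus provide fields $T_1,\dots,T_4$ with
$$\|T_j\|=O(1),\qquad\operatorname{sym}DT_j\ge-O(1)I\quad\text{almost everywhere}. \tag{10}$$

*Step 3: comparison.* For fixed $L$, the points $u$ with $\delta>0$ and $L^\top\hat w$ parallel to a diagonal of the square form four half-lines. Hence, near almost every point of $\{\delta>0\}$, one side $j$ satisfies
$$L^\top\hat w=\lambda v(x),\qquad |x|<1,\quad 0<\lambda\le O(1).$$
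We have $\Phi(\cdot,t,\delta(t))\le0$, with equality on the ray through $\hat w$. So this $x$ is the maximizer of Step 2, and the points $b$ of Steps 1 and 2 coincide locally. By (7) and (8),
$$\ddot\delta\ge-2\lambda\langle\dot T_j,\dot t\rangle-O(1).$$
In view of (10), there are constants $K_0,K_1=O(1)$ such that
$$M:=\operatorname{sym}D\big(K_0(T_1+\dots+T_4)\big)+K_1I$$
satisfies $M\ge0$ almost everywhere on $\mathcal P_{2R}$, and $D^2\delta\ge-M$ almost everywhere on $\{\delta>0\}$.

Finally, let $\eta$ be a smooth convex function that vanishes near $(-\infty,0]$ and has $0\le\eta'\le1$. Then $\eta\circ\delta$ is smooth. Its Hessian vanishes on $\{\delta=0\}$, and almost everywhere else it is at least $\eta'(\delta)D^2\delta\ge-M$. Letting $\eta(r)$ tend to $r_+$, we get $D^2\delta\ge-M$ on $\mathcal P_{2R}$ as distributions. Proposition 2.3, with $\Omega'=\mathcal P_R$, provides the required $\phi$. □

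### 5.2. Complements, boundaries and arcs as objects.

We first treat two kinds of sets $U=\{\psi\le0\}$.

(i) $U=X^e$, with $X$ compact and convex, and $\psi(y)=\min_{\|v\|=1}(\sigma_X(v)-\langle v,y\rangle)$.

(ii) In some orthonormal coordinates, $f$ is convex and $1$-Lipschitz on $[x_1,x_2]$, with graph in $R\mathbb B$. We extend $f$ continuously, with slope $1$ to the left and slope $-1$ to the right, and put $\psi(y)=y_2-f(y_1)$. The points $(x_i,f(x_i))$ are the *corners* of $U$.

In both cases, the Euclidean distance from $y$ to $U$ is at most $\psi(y)_+$. Moreover, $\psi$ is touched from above at $y$ by an affine function whose gradient has norm in $[1,\sqrt2]$, except possibly when $y_1\in\{x_1,x_2\}$ in case (ii).

The use of a vertical gap to handle the zeros of the distance follows Pokorný and Zajíček [13].

**Proposition 5.2.** *If $A$ is compact and convex, $U$ is as in (i) or (ii), and the data have size at most $R$, then $\delta=\delta_{A,U}$ is uniformly DC.*

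*Proof.* Consider the locally $O(1)$-Lipschitz function
$$G(t)=\min_{a\in A}\psi\big(L^{-1}(a-u)\big).$$
Then $\delta\le R^2G_+$, and $\delta=0$ exactly where $G\le0$.

We first show that $G$ is uniformly DC. Fix $t_0=(L_0,u_0)$ and a minimizer $a$, and put $y=L_0^{-1}(a-u_0)$. If an affine function $\ell$ as above touches $\psi$ at $y$, then $\ell(L^{-1}(a-u))$ touches $G$ from above at $t_0$ and has Hessian $O(1)$.

Otherwise we are in case (ii), with $y_1=x_i$. The function
$$\psi_i(y)=y_2-f(x_i)+|y_1-x_i|$$
majorizes $\psi$, with equality on $\{y_1=x_i\}$. Hence $G_i(t)=\min_{a\in A}\psi_i(L^{-1}(a-u))$ touches $G$ from above at $t_0$.

To see that $G_i$ is uniformly DC, take the gauge $\gamma'(y)=\max\{y_2+|y_1|,-y_2\}$ and the point $y^*=(x_i,f(x_i)-\lambda)$. For a sufficiently large $\lambda=O(1)$, we have $\psi_i(y)+\lambda=\gamma'(y-y^*)$ on all the sets $L^{-1}(A-u)$, $t\in\mathcal P_R$. Thus $G_i+\lambda$ is the distance $\delta_{\{y^*\},A}$ for the gauge $\gamma'$, evaluated at $(L^{-1},-L^{-1}u)$. Proposition 5.1, with a larger $R$, and Proposition 2.1 apply to it. By Proposition 2.2, $G$ is uniformly DC, and so is $G_+$.

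We now apply Proposition 2.2 to $\delta$. If $\delta(t_0)=0$, then $R^2G_+$ touches $\delta$ from above. If $r=\delta(t_0)>0$, write
$$L_0s+u_0=a+rc,\qquad a\in A,\ c\in C,\ s\in\operatorname{bd}U,$$
and note that $\|s\|=O(1)$. If $s$ is a corner, then the convex function $\delta_{A,\{s\}}$ touches $\delta$ from above.

If $s$ is not a corner, there is a unit vector $v$ such that $U$ contains every $y$ near $s$ with $\langle v,y-s\rangle\ge0$. The convex body $L_0^{-1}(a+rC-u_0)$ contains $s$, and its interior misses $U$. It therefore lies in $\{\langle v,y-s\rangle\le0\}$, and so
$$\langle v,L_0^{-1}c\rangle=\sigma_C(L_0^{-\top}v)\ge R^{-2}.$$
Consequently, the function
$$g(t)=\frac{\langle v,\,s-L^{-1}(a-u)\rangle}{\langle v,L^{-1}c\rangle}$$
has Hessian $O(1)$ near $t_0$, and $g(t_0)=r$. For $t$ near $t_0$, the point $y=L^{-1}(a+g(t)c-u)$ is near $s$ and satisfies $\langle v,y-s\rangle=0$, so it belongs to $U$. Hence $g$ touches $\delta$ from above. □

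**Proposition 5.3.** *If $A$ is compact and convex, $S$ is a convex arc, and the data have size at most $R$, then $\delta_{A,S}$ is uniformly DC.*

*Proof.* If the generating set has empty interior, then $S$ is a segment or a point, and Proposition 5.1 applies. Otherwise, cut its boundary at support points for the four directions $(\pm1,\pm1)$. Up to a rotation, each of the four parts is the graph of a convex $1$-Lipschitz function on a possibly degenerate interval. So $S$ is a union of at most eight such graphs, and we may assume that it is one of them.

Let $U$ be the corresponding set in (ii), and let $E=\operatorname{conv}S$. Then $E\cap U=S$. The union $E\cup U$ is convex, because the chord of $S$ has slope in $[-1,1]$. A segment joining $E$ to $U$ therefore meets $S$. Hence the convex set $L^{-1}(A+rC-u)$ meets $S$ if and only if it meets both $E$ and $U$. By (2),
$$\delta_{A,S}=\max\{\delta_{A,E},\delta_{A,U}\},$$
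and Propositions 5.1 and 5.2 give the result. □

### 5.3. Other regions.

*Proof of Theorem 3.1.* Propositions 5.1–5.3 cover convex regions.

Let $A=X^e$. If $S$ is also a closed complement, then $\delta_{A,S}=0$. Otherwise $S$ is compact. Since $X^e$ is the union of the half-planes $\{\langle w,\cdot\rangle\ge\sigma_X(w)\}$ with $\|w\|=1$,
$$\delta_{X^e,S}(t)=\left(\ \inf_{s\in S,\ \|w\|=1}\frac{\sigma_X(w)-\langle w,Ls+u\rangle}{\sigma_C(-w)}\right)_+ .$$
This is the positive part of a concave $O(1)$-Lipschitz function, so it is uniformly DC.

Let $A=\operatorname{bd}X$. Every elementary object is connected, and so is $LS+u-rC$. A connected set meets $\operatorname{bd}X$ if and only if it meets both $X$ and $X^e$. Thus $\delta_{A,S}=\max\{\delta_{X,S},\delta_{X^e,S}\}$, which is uniformly DC. □

## 6. Examples.

In this section distances are Euclidean. For bounded regions and $p\ge2$, the DC property needs no assumption on shape or dimension, because the squared distance is locally an infimum of quadratics with bounded Hessians (compare [5, §3]). Below $p=2$, both shape and dimension matter.

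**Example 6.1 (Three dimensions).** *There are a convex body $A\subset\mathbb R^3$, a segment $S$, and a smooth two-parameter family of rigid motions along which the distance between $A$ and the moved segment is not DC.*

We start from a lacunary series, in the spirit of the constructions of Kovalev and Onninen [11]. Let $\zeta$ be smooth, supported in $[-1,1]$, and equal to $\cosh$ near $0$. Put $\Psi(a,\xi)=\zeta(a-\xi)\cos(a+\xi)$. Its two pure second derivatives are
$$(\zeta''-\zeta)(a-\xi)\cos(a+\xi)\mp2\zeta'(a-\xi)\sin(a+\xi).$$
They are bounded in absolute value by $c_0|a-\xi|$, for some $c_0$, and they vanish for $|a-\xi|\ge1$. Hence the pure second derivatives of every partial sum of the series in
$$V(a,\xi)=c_0(a^2-\xi^2)+\sum_{k\ge0}4^{-k}\Psi(2^ka,2^k\xi)$$
are bounded by $2c_0$. So $V$ is a $C^1$ function, convex in $a$ and concave in $\xi$. Its diagonal trace is
$$W(\tau)=V(\tau,\tau)=\sum_{k\ge0}4^{-k}\cos(2^{k+1}\tau).$$
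By Hardy [9], $\sum_k a^k\sin(b^kx)$ has no finite derivative at any point when $0<a<1$ and $ab\ge1$. Thus $W'$ is nowhere differentiable, and $W$ is not DC on any interval.

Consider the convex function $g(x_1,x_2)=\max_{|\xi|\le1}\{V(x_2,\xi)+\xi x_1\}$. For $|\tau|<1$,
$$g(x_1,\tau)-\tau x_1\ge W(\tau),\quad\text{with equality at }x_1=-\partial_\xi V(\tau,\tau). \tag{11}$$
Let $\rho\ge1$ bound the absolute values of these points. Let $A$ be the part of the epigraph of $g$ in the box $[-\rho,\rho]\times[-1,1]\times[-\rho-2,\rho+2]$.

For $(\tau,y)\in(-1,1)\times(-2,2)$, place a segment of length $4\rho$ with midpoint $(0,\tau,y)$ and direction $(1,0,\tau)$. Let $D(\tau,y)$ be its distance to $A$. By (11), $D=0$ for $y\ge W(\tau)$. For $y<W(\tau)$, the locally Lipschitz function $g(x_1,x_2)-x_3$ is at least $W(\tau)-y$ on the segment and at most $0$ on $A$. Hence $D\ge c\,(W(\tau)-y)$ there, for some $c>0$.

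Suppose that $D=\phi-\chi$ with $\phi,\chi$ convex. We argue as in Zajíček [16]. For each $\tau$, the function $\phi(\tau,\cdot)$ has a kink at $W(\tau)$, so it has two rational subgradients $q_1<q_2$ there. For a given pair, the set of such $\tau$ is closed in $(-1,1)$. By Baire's theorem, one pair works on a whole interval. On that interval the functions
$$\phi(\tau,W(\tau))-q_jW(\tau)=\inf_y\{\phi(\tau,y)-q_jy\},\qquad j=1,2,$$
are convex. Their difference is $(q_2-q_1)W$, a contradiction. □

**Example 6.2 (Positive reach).** *There are a compact convex set $A\subset\mathbb R^2$ and a set $S\subset\mathbb R^2$ of positive reach with the following property. If $D(\alpha)$ is the distance between $A$ and $S$ rotated by $-\alpha$, then $D^p$ is not DC near $0$ for any $p\in[1,2)$.*

The two sets carry teeth of slightly different pitch, as in a vernier scale. For $k\ge3$, put
$$\theta_k=10^{-k},\quad m_k=10^{k^2},\quad r_k=1/m_k,\quad h_k=r_k\theta_k,\quad\eta_k=r_kh_k,$$
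$$X_k=\{\theta_k+lh_k\colon0\le l\le2m_k\},\qquad Y_k=\{\theta_k+j(h_k+\eta_k)\colon0\le j<m_k\},$$
with $l,j$ integers. Then $X_k\subset[\theta_k,3\theta_k]$ and $Y_k\subset[\theta_k,2\theta_k]$. The elements of $X_k+Y_k$ are $\eta_k(2m_k^2+(l+j)m_k+j)$. They are multiples of $\eta_k$, and they include all the multiples in $[3\theta_k,4\theta_k]$. Set
$$X=\{0\}\cup\bigcup_kX_k,\qquad Y=\Big(\{0\}\cup\bigcup_kY_k\Big)+2\pi\mathbb Z .$$

For $E\in\{X,Y\}$, let $b_E$ vanish on $E$ and equal $(\theta-\theta_-)(\theta_+-\theta)$ on each bounded gap $(\theta_-,\theta_+)$ of $E$. On such a gap,
$$b_E(\theta)\ge\tfrac12(\theta_+-\theta_-)\operatorname{dist}(\theta,E)\ge\operatorname{dist}(\theta,E)^2. \tag{12}$$
Since $r_k/\theta_k^2\to0$, there is a $2\pi$-periodic $C^2$ function $q\ge0$ equal to $r_k$ on each $[\theta_k/2,3\theta_k]$. In complex notation, define
$$A=\operatorname{conv}\{e^{-i\theta}\colon\theta\in X\},\qquad S=\{\rho e^{i\theta}\colon\rho\ge1+q(\theta)+b_Y(\theta)\}.$$

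The function $b_Y(\theta)+\theta^2$ is convex. So, near its compact boundary, $S$ is a sublevel set of the locally semiconvex function $1+q(\theta)+b_Y(\theta)-\rho$, whose radial derivative is $-1$. Regular sublevel sets of semiconvex functions have positive reach (Bangert [2]). In particular, the distance from a *point* to $S$ is DC [13, §4].

Every point of $A$ has the form $\rho'e^{-i\theta'}$, with $\theta'\in[0,\max X]$ and $\frac12\le\rho'\le1-b_X(\theta')/4$. Indeed, the chord over a gap gives
$$1-\rho'\ge2\sin\frac{\theta'-\theta_-}2\,\sin\frac{\theta_+-\theta'}2 .$$

Let $k$ be large and $\alpha\in J_k=[\frac72\theta_k,4\theta_k]$. Consider points $\rho e^{i\theta}\in S$ and $\rho'e^{i(\alpha-\theta')}\in e^{i\alpha}A$ at distance $d\le2r_k$. Choose $\theta$ so that $\Delta=\theta+\theta'-\alpha\in[-\pi,\pi]$. Then
$$d^2\ge\big(q(\theta)+b_Y(\theta)+b_X(\theta')/4\big)^2+\Delta^2/5. \tag{13}$$

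Let $x\in X$ and $y\in Y$ be nearest to $\theta'$ and $\theta$, respectively, and put $s=|\theta'-x|+|\theta-y|$. By (12) and (13), $s+|\Delta|=O(\sqrt{r_k})=o(\theta_k)$. Hence $x+y=\alpha+o(\theta_k)$. This forces $x\in X_k$ and $y\in Y_k$, since otherwise $x+y\ge10\theta_k$ or $x+y\le3.2\theta_k$.

It follows that $q(\theta)=r_k$, and that the gaps adjacent to $x$ and $y$ have length at least $h_k$. Therefore (12) and (13) give
$$d^2\ge r_k^2+\eta_ks/4+\Delta^2/5 .$$

If $\alpha\in J_k$ is a multiple of $\eta_k$, then $\alpha\in X_k+Y_k$, two teeth face each other, and $D(\alpha)=r_k$. If $\alpha$ is an odd multiple of $\eta_k/2$, then $s+|\Delta|\ge\eta_k/2$, and so $D(\alpha)^2\ge r_k^2+\eta_k^2/80$. The last bound also holds when no pair of points is within distance $2r_k$.

Thus $J_k$ splits into $m_k^2/2$ intervals of length $\eta_k$. On each of them, $D^p$ at the midpoint exceeds its common value at the endpoints by at least $c\,r_k^{p-2}\eta_k^2$, with $c>0$ independent of $k$. If $D^p=\phi-\chi$ with $\phi,\chi$ convex near $0$, then the slope of $\chi$ increases over $J_k$ by at least
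$$\frac{m_k^2}{2}\cdot4c\,r_k^{p-2}\eta_k=2c\,\theta_k\,m_k^{2-p}.$$
This tends to infinity for $p<2$, although $\chi$ is Lipschitz near $0$. □

We do not know for which $p\in(1,2)$ the $p$th power of the distance between two rigidly moving convex bodies in $\mathbb R^3$ is always DC.
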